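# Reweighting the Poles of the Reciprocal of a $\phi$-function: Exact Rates and a Stability Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial fraction expansion of $\psi_1(z)=z/(e^z-1)$ reduces the computation of $\psi_1(A)\mathbf b$ to linear systems with shifts $2\pi ik$. We keep the shifts with $|k|\le s$ and optimize their weights, uniformly over Hermitian semidefinite matrices of any norm. As $s\to\infty$ the best error is asymptotic to $C_0\sqrt s\,\rho^{-s}$, with explicit constants $\rho\approx4.837$ and $C_0\approx0.403$. Up to a factor two, this is also the worst-case error of the rational Arnoldi method with these poles. We then determine the best exponential rate of a weighted sum when the solves have error $e^{-\mu s}$. Finally, for weights independent of $A$ and bounded by a fixed, sufficiently large power of $s$, the best error is $\exp(-\Theta(s^{1/3}\log^{2/3}s))$.

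## 1 Introduction

Rational methods for matrix functions spend most of their time on shifted linear systems, so one wants to extract as much accuracy as possible from a given set of shifts. We study this issue for
$$\psi_1(z)=\phi_1(z)^{-1}=\frac{z}{e^z-1},$$
whose own poles $2\pi ik$, $k\ne0$, are a natural set of shifts.

Boito, Eidelman and Gemignani [7] introduced approximations $\psi_{n,s}$ made of the first $s$ pairs of partial fractions of $\psi_1$ and a polynomial correction. With $x=z/(2\pi)$, their error is
$$\psi_1(z)-\psi_{n,s}(z)=2(-1)^n\sum_{k>s}\frac{x^{2n+2}}{k^{2n}(x^2+k^2)} .$$
For real $|x|\ge s+1$ its modulus is at least $1$, whatever $n$ is. Thus $s$ must grow in proportion to $\|A\|$. We ask whether the poles or only their weights are responsible, and how accurate the same $s$ solves can be made.

### 1.1 Applications

If $\mathbf u'=A\mathbf u+\mathbf p$, $\mathbf u(0)=\mathbf g$ and $\mathbf u(\tau)=\mathbf h$, the unknown source is $\mathbf p=\tau^{-1}\psi_1(\tau A)(\mathbf h-\mathbf g)-A\mathbf g$; see [7]. For a discretized diffusion operator, $A$ is negative semidefinite and its norm is unbounded under mesh refinement. Since $\psi_1(z)=\psi_1(-z)-z$, both signs of a semidefinite matrix lead to approximation on $[0,\infty)$.

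It is also suggested in [7] that the fixed poles may be useful in rational Krylov methods. They are nested, so increasing $s$ preserves all previous solves. No convergence rate for this use is given there.

### 1.2 Approximation of $\psi_1(A)$ with fixed poles

Put $f(x)=\psi_1(2\pi x)$ and let $\|\cdot\|_\infty$ be the supremum norm on $[0,\infty)$. The rational functions that are bounded there and have at most simple poles at $\pm i,\dots,\pm is$, and no others, are
$$r_c(x)=c_0+\sum_{0<|k|\le s}c_k\frac{x}{x-ik}.$$
For $0\le\delta\le1$ define
$$E_s(\delta)=\inf_c\big(\|f-r_c\|_\infty+\delta\|c\|_1\big).$$
This is the best accuracy that fixed weights can guarantee when each term is computed with error $\delta$ (Section 3). We prove the following as $s\to\infty$.

1. $E_s(0)\sim C_0\sqrt s\,\rho^{-s}$, and explicit approximants attain this error (Theorem 1). The same quantity governs the rational Krylov method (Theorem 2).
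2. For fixed $\mu>0$, $E_s(e^{-\mu s})=e^{-\gamma(\mu)s+o(s)}$, where $\gamma(\mu)$ solves an extremal problem for potentials. The full rate $\log\rho$ survives exactly when $\mu\ge\mu_*\approx2.399$ (Theorem 3).
3. If $\delta=e^{-M}$ and $s^{1/3}\log^{2/3}s\ll M\ll s$, then $\log(E_s(\delta)/\delta)\sim2\pi^{-2}\sqrt{M^3/s}$ (Theorem 4). This yields the cube-root barrier for weights of polynomial size.

The closest work on these poles is that of Aceto and Gemignani [1]. They give algebraic error estimates for the expansions of [7] and accelerate them at interior times. At the endpoint, which corresponds to $\psi_1$, they use a separate approximation of the exponential. Göckler and Grimm [10] obtain algebraic rates for $\phi$-functions with equidistant poles on a vertical line, for a larger class of matrices.

Exact rates for the exponential with one repeated real pole are due to Andersson [4], and the order of the prefactor to Xue and Zhang [15]. Free poles approximate the $\phi$-functions at the faster rate $9.289$ per pole [14]. In both settings the poles move with the degree.

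The numbers $x/(x-ik)$ are the Fourier coefficients of $t\mapsto2\pi xe^{-xt}/(1-e^{-2\pi x})$ on $[0,2\pi]$, and $f(x)$ is the value at $t=2\pi$. Item 3 is therefore related to the root-exponential barrier for the Gibbs phenomenon of Adcock, Hansen and Shadrin [2], which follows Platte, Trefethen and Kuijlaars [12]. Their theorem concerns all functions analytic in a fixed neighborhood of the interval. It does not apply to our family, for which the exponent turns out to be $1/3$.

Several tools are borrowed. The kernel (2) is a form of the classical Chebyshev–Markov–Bernstein construction; see [3] and its use in [6]. Constrained equilibrium problems go back to Rakhmanov [13] and to Dragnev and Saff [9], and Beckermann and Gryson [5] used them for rational functions on discrete sets. The superposition of equilibrium densities in Section 4.2 is an idea of Buyarov and Rakhmanov [8]. We prove the facts about these objects that we need.

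### 1.3 Structure of the paper

Section 2 constructs the approximants and determines $E_s(0)$. Section 3 applies the result to matrices. Section 4 treats the size of the weights, and Section 5 lists some remaining questions.

## 2 Rational Approximation with Prescribed Poles

### 2.1 The construction

For $t\notin[0,\infty)$ write $w=\sqrt{-t}$, with $\operatorname{Re}w>0$. For $\eta>0$ let
$$\beta_\eta(w)=\frac{w^2-\sqrt{2\eta}\,w+\eta}{w^2+\sqrt{2\eta}\,w+\eta},\qquad b_\eta(t)=\beta_\eta(\sqrt{-t}).$$
Then $\beta_\eta(-w)=1/\beta_\eta(w)$ and $|b_\eta|<1$. The function $b_\eta$ vanishes only at $\pm i\eta$, and it has modulus one on both sides of $[0,\infty)$. For $y,X>0$ we have $|b_\eta(\pm iy)|=e^{-G(y,\eta)}$ and $b_\eta(-X)=e^{-\ell(\eta/X)}$, where
$$G(y,\eta)=\log\left|\frac{\sqrt y+\sqrt\eta}{\sqrt y-\sqrt\eta}\right|,\qquad \ell(q)=\log\frac{1+\sqrt{2q}+q}{1-\sqrt{2q}+q}=\ell(1/q).\tag{1}$$

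Fix a nonempty set $S\subset\{1,\dots,s\}$, and put $\beta=\prod_{k\in S}\beta_k$ and $B=\prod_{k\in S}b_k$. With $v^2=-x$, define
$$m_v(t)=\frac{w+v}{w-v}=\frac{(w+v)^2}{x-t},\qquad N(x,t)=\frac{B(t)}{4t}\left(\frac{m_v(t)}{\beta(v)}+m_{-v}(t)\beta(v)\right).\tag{2}$$
The kernel $N$ is even in $v$, so it is rational in $x$. It is bounded at infinity, and its poles are $x=t$ and $x=\pm ik$, $k\in S$. Its principal part at $x=t$ is $1/(t-x)$.

Let $\Gamma_0$ be the positively oriented boundary of the half-strip $\operatorname{Re}t>-\frac12$, $|\operatorname{Im}t|<\frac12$. It follows that
$$r_S(x)=\frac1{2\pi i}\int_{\Gamma_0}f(t)\left(\frac1{t-x}-N(x,t)\right)dt\tag{3}$$
is of the form $r_c$, with $c_k=0$ for $|k|\notin S\cup\{0\}$. Introduce the functional
$$I(m)=\frac1{2\pi i}\int_{\Gamma_0}\frac{f(t)}tB(t)m(t)\,dt .$$
Cauchy's formula gives, for $x\ge0$ and $v=i\sqrt x$,
$$f(x)-r_S(x)=\tfrac14\big(I(m_v)/\beta(v)+I(m_{-v})\beta(v)\big).\tag{4}$$
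Taking residues in (3), we get
$$c_k=-\frac{I(m_{v_k})}{4ik\,B'(ik)},\qquad v_k=\sqrt{-ik},\quad |k|\in S.\tag{5}$$

### 2.2 Contour estimates

Let $Y\in\mathbb Z+\frac12$ satisfy $|S|/2\le Y\le s$. We call a polygonal arc $\mathcal C$ *admissible* if it runs from $iY$ to $-iY$ through the open left half-plane, has length $O(s)$, and stays at distance at least $\frac12$ from $i\mathbb Z$. Set
$$D_0=\max_{1\le k\le s}|B(ik)|,\qquad D=\max\Big(D_0,\max_{\mathcal C}|B|\Big),\qquad D_1=\min_{k\in S}|B'(ik)|.$$

Let $\mathcal M$ be the class of functions $m$ analytic off $[0,\infty)$ with $|m(t)|\le3|w|/\operatorname{Re}w$. It contains $m_v=2w/(w-v)-1$ for imaginary $v$. For each $X>0$ it also contains
$$\kappa(t)=\frac{w\sqrt X}{(w+\sqrt X)^2},$$
which satisfies $|\kappa|\le\frac12$ and $\kappa(-X)=\frac14$.

**Lemma 1.** *If $\mathcal C$ is admissible and $0<\delta\le1$, then*
$$\frac{|I(\kappa)|}{\max(1,D_0/\delta)}\le E_s(\delta)\le(2s+1)\delta+O\big(s^2D(1+\delta/D_1)\big).$$
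*Moreover, the weights of $r_S$ satisfy $|c_k|\le1+O(sD/D_1)$ for $k\neq0$.*

*Proof.* We first bound $B$ on the ray $t=x+iY$, $x\ge0$. With $w_k=\sqrt k\,e^{i\pi/4}$ we have $b_k=(t^2+k^2)(w+w_k)^{-2}(w+\bar w_k)^{-2}$. Hence
$$\frac{B'(t)}{B(t)}=\sum_{k\in S}\left(\frac{2t}{t^2+k^2}+\frac1{w(w+w_k)}+\frac1{w(w+\bar w_k)}\right).$$
The real parts of the first terms sum to at most $\sum_{k\in\mathbb Z}x/(x^2+(Y-k)^2)=\pi\tanh\pi x$. On the ray, $-\pi/2<\arg w\le-\pi/4$. So the third terms have nonpositive real part, and $|w+w_k|\ge|w|/\sqrt2$. The second terms therefore contribute at most $\sqrt2|S|/Y\le2\sqrt2$. We obtain
$$|B(x\pm iY)|\le|B(iY)|\,e^{(\pi+2\sqrt2)x},\qquad\text{where }\pi+2\sqrt2<2\pi .$$

At distance at least $\frac12$ from $i\mathbb Z$, we have $|f(t)/t|=O(e^{-2\pi\max(\operatorname{Re}t,0)})$. Functions in $\mathcal M$ are $O(1)$ in the closed left half-plane and $O(1+x)$ on the two rays. Deform $\Gamma_0$ into $\mathcal C$ and the rays. This crosses the poles $ij$, $0<|j|<Y$, at which $f(t)/t$ has residue $1$. Thus, uniformly for $m\in\mathcal M$,
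$$I(m)=\frac1{2\pi i}\int_{\mathcal C}\frac{f(t)}tB(t)m(t)\,dt+O\big(|B(iY)|+sD_0\big).\tag{6}$$
By (4), $\|f-r_S\|_\infty=O(sD)$. In particular $|c_0|=|r_S(0)|\le1+O(sD)$.

Next, $|m_{v_k}(t)|\le2(|t|+|k|)/|t-ik|\le10|k|$ when $|t-ik|\ge\frac12$. We apply the same deformation to $I(m_{v_k})$. The only new term is the residue $4ikB'(ik)$ at $t=ik$, which occurs if $|k|<Y$. Now (5) gives the bound on the weights, and the upper bound on $E_s(\delta)$ follows.

For the lower bound, consider
$$L(g)=\frac1{2\pi i}\int_{\Gamma_0}g(t)B(t)\kappa(t)\,\frac{dt}t,$$
so that $L(f)=I(\kappa)$. Collapsing the contour onto $[0,\infty)$ gives
$$|L(f-r_c)|\le\frac{\|f-r_c\|_\infty}\pi\int_0^\infty\frac{\sqrt X\,dx}{\sqrt x\,(x+X)}=\|f-r_c\|_\infty .$$
Since $\kappa(t)/t=O(|t|^{-3/2})$ at infinity, we may also close the contour on the outside. This gives $L(1)=0$ and $L\big(t/(t-ik)\big)=-B(ik)\kappa(ik)$. Hence $|I(\kappa)|\le\|f-r_c\|_\infty+D_0\|c\|_1$ for every $c$. ∎

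The next lemma is Laplace's method in the form that we shall use.

**Lemma 2.** *Let $S$, admissible arcs $\mathcal C$, and real numbers $M,T,X$ depend on $s$, with $X\to\infty$ and $T/\log s\to\infty$. Suppose that*
$$g_s(\zeta)=\big(M+\log B(-X\zeta)\big)/T$$
*converges uniformly on $|\zeta-1|\le\frac12$ to a function $g$ with $g'(1)=0$ and $g''(1)>0$. Suppose also that, for each small $\theta>0$, there is $\epsilon>0$ such that for large $s$:*

- *$\mathcal C$ contains the segment $\{-X(1+i\tau):|\tau|\le\theta\}$, traversed downward;*
- *$\log|B|\le-M+T(g(1)-\epsilon)$ on the rest of $\mathcal C$ and at the points $ik$, $1\le k\le s$.*

*Then, for small fixed $\theta$ and uniformly for $m\in\mathcal M$,*
$$I(m)=J_s\big(m(-X)+o(1)\big),\qquad J_s=X\sqrt{\frac{2\pi}{Tg''(1)}}\ \min_{1-\theta\le\zeta\le1+\theta}B(-X\zeta).$$
*In particular, $\log J_s=-M+T(g(1)+o(1))$.*

*Proof.* Choose $\theta$ so that $\operatorname{Re}g_s''\ge g''(1)/2$ on $|\zeta-1|\le2\theta$ for large $s$. The function $g_s$ is real on the real axis. It has a real critical point $\zeta_s\to1$, at which the minimum in $J_s$ is attained. Move the segment horizontally so that it passes through $-X\zeta_s$. On the new segment,
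$$\operatorname{Re}g_s(\zeta_s+i\tau)\le g_s(\zeta_s)-g''(1)\tau^2/4 .$$
The two connecting pieces, the rest of $\mathcal C$, and the remainder in (6) contribute $O(se^{-M+T(g(1)-\epsilon')})$ for some $\epsilon'>0$. This is $o(J_s)$.

On the segment, $f(t)/t\to-2\pi$ uniformly and $dt=-iX\,d\tau$. The functions $\zeta\mapsto m(-X\zeta)$ are uniformly bounded and analytic, hence equicontinuous. Substitute $\tau=\lambda/\sqrt T$ and apply dominated convergence. ∎

### 2.3 Selecting the poles

A *density* is a measurable function $\sigma$ with $0\le\sigma\le1$ on a bounded interval $[0,s]$. Its potential is
$$U^\sigma(t)=-\int\log|b_\eta(t)|\,\sigma(\eta)\,d\eta,\qquad U^\sigma(\pm iy)=\int G(y,\eta)\sigma(\eta)\,d\eta .$$
It is continuous on the Riemann sphere and zero on $[0,\infty]$. Off $[0,\infty]$ it is superharmonic, and it is harmonic away from $\pm i\operatorname{supp}\sigma$. In the left half-plane, both $U^\sigma$ and $\log|B|$ are the Poisson integrals of their boundary values.

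Put $n(y)=\int_0^y\sigma$, and associate with $\sigma$ the set
$$S=\{k\le s:\lfloor n(k)\rfloor>\lfloor n(k-1)\rfloor\}.\tag{7}$$
Then $|S|\le n(s)$, and $k\in S$ whenever $\sigma=1$ almost everywhere on $[k-1,k]$.

**Lemma 3.** *For the set (7) and $s\ge2$, with absolute implied constants,*
$$\begin{aligned}\log|B(t)|&\le-U^\sigma(t)+O(\log s),&&\operatorname{Re}t\le0,\\ \log|B(t)|&=-U^\sigma(t)+O(\log s),&&\operatorname{Re}t\le-1,\\ \log|B'(ik)|&\ge-U^\sigma(ik)-O(\log s),&&k\in S.\end{aligned}$$

*Proof.* For $\eta\le s$ we have
$$G(y,\eta)\le\log\big(2+4s/|y-\eta|\big).\tag{8}$$
Let $G_*=\min(G,\log(2+8s))$. Then $0\le G-G_*\le\log^+\frac1{2|y-\eta|}$, and so $\int(G-G_*)\sigma\le1$.

As a function of $\eta$, $G_*$ is unimodal and has total variation $O(\log s)$. The counting function of $S$ differs from $n$ by less than $2$. Integration by parts therefore gives
$$\sum_{k\in S}G_*(y,k)=U^\sigma(iy)+O(\log s).$$
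At most one term changes when $G_*$ is replaced by $G$. The change is nonnegative and at most $\log(\pi/|1-e^{2\pi iy}|)$. The Poisson integral of this bound is $\log(\pi/|1-e^{2\pi t}|)$, which is bounded for $\operatorname{Re}t\le-1$. This proves the first two estimates. The third follows from
$$|B'(ik)|=\frac1{4k}\exp\Big(-\sum_{j\in S\setminus\{k\}}G_*(k,j)\Big).\qquad∎$$

### 2.4 An extremal density

We now work on $[0,1]$. If $\sigma$ is a density there, then $\sigma(\cdot/s)$ has potential $sU^\sigma(\cdot/s)$. For $\sigma=1$ and $y\le1$, the potential on the imaginary axis is
$$u_1(y)=2\sqrt y+2(1-y)\operatorname{artanh}\sqrt y=4\sqrt y-\sum_{j\ge1}\frac{4y^{j+1/2}}{4j^2-1}.\tag{9}$$
For $y\ge1$ it decreases. Its maximum $\mu_*$ is attained at $y_*$, where
$$\sqrt{y_*}\operatorname{artanh}\sqrt{y_*}=1,\qquad y_*\approx0.695,\qquad\mu_*=2/\sqrt{y_*}\approx2.399 .$$
For $\mu>0$ define
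$$\gamma(\mu)=\sup\big\{U^\sigma(-X):\ X>0,\ \sigma\text{ a density on }[0,1],\ U^\sigma\le\mu\big\}.\tag{10}$$

**Lemma 4.** *Let $0<\mu\le\mu_*$. There is a density $\sigma_\mu$ on $[0,1]$ whose potential $U$, with $u(y)=U(iy)$, has the following properties.*

1. *$U\le\mu$, and $\sigma_\mu=1$ almost everywhere outside $F=\{y\in[0,1]:u(y)=\mu\}$.*
2. *$U^\sigma\le U$ for every density $\sigma$ on $[0,1]$ with $U^\sigma\le\mu$. In particular $\sigma_{\mu_*}=1$.*
3. *$u(y_*)=\mu$, and $u$ is nondecreasing before $y_*$ and nonincreasing after it.*
4. *$X\mapsto U(-X)$ has exactly one critical point $\xi_\mu>0$. It is a nondegenerate maximum, with value $\gamma(\mu)<\mu$.*
5. *Some polygonal arc in the second quadrant leaves $-\xi_\mu$ vertically, reaches $iy_*$ horizontally, and satisfies $U>\gamma(\mu)$ except at its first point.*

*Proof.* (1) Minimize $\iint G\,\sigma\sigma-2\mu\int\sigma$ over all densities on $[0,1]$. The kernel is square integrable, so weak compactness in $L^2$ gives a minimizer. The first variation shows that $\sigma_\mu=1$ almost everywhere on $\{u<\mu\}$ and $\sigma_\mu=0$ almost everywhere on the open set $\{u>\mu\}$. Hence $u\le\mu$ on the support, and the maximum principle gives $U\le\mu$.

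(2) The difference $U^\sigma-U$ is subharmonic off $[0,\infty]\cup(\pm iF)$ and nonpositive on that set.

(3) The difference $d=u_1-u$ is the potential of $1-\sigma_\mu$, which is supported in $F$. If $d=0$, then $\mu=\mu_*$ and $u(y_*)=\mu$. Otherwise the maximum principle gives $d(y_*)\le\max_Fd\le\mu_*-\mu$, and again $u(y_*)=\mu$.

For $y<\eta$ we have $G=2\sum_{j\ge0}(y/\eta)^{j+1/2}/(2j+1)$, and $G$ is symmetric. Together with (9), this shows that $h=\mu-u=\mu+d-u_1\ge0$ has two properties:

- $h(y)/\sqrt y$ is strictly convex on each component of $(0,1)\setminus F$;
- $h$ is a convex function of $\sqrt y$ to the left of $F$.

By the first property, no component has both endpoints in $F$, so $F$ is an interval. The same property shows that $h$ is nondecreasing between $F$ and $1$. By the second, $h$ is nonincreasing to the left of $F$. Finally, $u$ decreases for $y\ge1$ because $G(y,\eta)$ does.

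(4) Put $V(p)=U(-e^p)$ and $p_*=\log y_*$. The Poisson formula reads $V(p)=\pi^{-1}\int\operatorname{sech}(p-q)\,u(e^q)\,dq$. At a zero of $V'$ we can write
$$V''(p)=\frac1\pi\int\big(\tanh(p-p_*)-\tanh(p-q)\big)\operatorname{sech}(p-q)\,d\big[u(e^q)\big].$$
This is negative by (3). Since $V>0$ and $V(\pm\infty)=0$, there is exactly one critical point. Its value is $\gamma(\mu)$ by (2), and it is less than $\mu$ by the strong maximum principle.

(5) By harmonicity and (4), $U>\gamma(\mu)$ on a short vertical segment above $-\xi_\mu$. Consider the component of $\{U>\gamma(\mu)\}$ in the open second quadrant that contains this segment. It is bounded, and $U\le\gamma(\mu)$ on the negative axis. By the maximum principle, its boundary contains a point $iy_1$ with $u(y_1)>\gamma(\mu)$. By (3) and continuity, $U>\gamma(\mu)$ near the whole segment from $iy_1$ to $iy_*$. So the component contains a horizontal segment ending at $iy_*$, and the arc exists. ∎

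Let $S$ be the set (7) for $\sigma_\mu(\cdot/s)$, and let $Y$ be a half-integer nearest to $sy_*$. Scale the arc of Lemma 4 by $s$, move its last side to height $Y$, and add its mirror image. Since $y_*>\frac12$, the resulting arc is admissible for large $s$.

If $k\le s$ and $k\notin S$, then $[k-1,k]$ meets $sF$, so $u(k/s)\ge\mu-o(1)$. Lemma 3 therefore gives
$$D_0\le e^{-\mu s+o(s)},\qquad D_1\ge e^{-\mu s-o(s)},\qquad D\le e^{-\gamma(\mu)s+o(s)}.\tag{11}$$
By Lemmas 3 and 4, the hypotheses of Lemma 2 hold with
$$M=0,\qquad T=s,\qquad X=s\xi_\mu,\qquad\operatorname{Re}g(\zeta)=-U(-\xi_\mu\zeta).\tag{12}$$

### 2.5 The best approximation of $\psi_1$ on the half-line

Take $\mu=\mu_*$, so that $S=\{1,\dots,s\}$, and write $\xi=\xi_{\mu_*}$. The potential on the negative axis is $\Phi(q)=U(-q)=q\int_0^{1/q}\ell$. Hence
$$q\Phi'(q)=\Phi(q)-\ell(q),\qquad q\Phi''(q)=-\ell'(q)=-\frac{\sqrt2\,(1-q)}{\sqrt q\,(1+q^2)} .$$
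Integrating the second identity from infinity gives
$$\Phi'(q)=2\left(\sqrt{\frac2q}-\frac\pi2-\arctan\frac{1-q}{\sqrt{2q}}\right).$$
At its zero $\xi$ we obtain $\gamma(\mu_*)=\Phi(\xi)=\ell(\xi)$ and $g''(1)=\xi\ell'(\xi)$. Put $\rho=e^{\ell(\xi)}$.

The function $\eta\mapsto\ell(\eta/q)$ is absolutely continuous and vanishes at $0$. Euler's summation formula and the Riemann–Lebesgue lemma give, uniformly for $q$ near $\xi$,
$$-\log B(-sq)=\sum_{k=1}^s\ell\Big(\frac k{sq}\Big)=s\Phi(q)+\tfrac12\ell(q)+o(1).$$
So the minimum in Lemma 2 is asymptotic to $\rho^{-s-1/2}$, and
$$\frac{J_s}2\sim\sqrt{\frac{\pi\xi s}{2\rho\,\ell'(\xi)}}\ \rho^{-s}.$$
By (4) and Lemma 2, uniformly for $x\ge0$,
$$f(x)-r_S(x)=\frac{J_s}2\left(\operatorname{Re}\frac{\sqrt X+v}{(\sqrt X-v)\beta(v)}+o(1)\right),\qquad v=i\sqrt x .\tag{13}$$
Thus $\|f-r_S\|_\infty\le(1+o(1))J_s/2$.

The fraction in (13) is the reciprocal of a real Blaschke product of degree $2s+1$ for the right half-plane. It equals $1$ at $x=0$, and its argument changes by $(2s+1)\pi$ on $[0,\infty]$. Its real part therefore takes the values $\pm1$ alternately at $2s+2$ points.

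Suppose that $\|f-r_c\|_\infty\le(1-\epsilon)J_s/2$ for a fixed $\epsilon>0$ and a large $s$. Then $\operatorname{Re}(r_c-r_S)$ changes sign $2s+1$ times on $(0,\infty)$. This is impossible, because it is a polynomial of degree at most $2s$ divided by $\prod_{k\le s}(x^2+k^2)$. We have proved our first main result.

**Theorem 1.** *Let $\xi\approx0.4616$ be the unique positive solution of*
$$\sqrt{\frac2\xi}=\frac\pi2+\arctan\frac{1-\xi}{\sqrt{2\xi}},$$
*and put*
$$\rho=\frac{1+\sqrt{2\xi}+\xi}{1-\sqrt{2\xi}+\xi}\approx4.837,\qquad C_0=\left(\frac{\pi\xi^{3/2}(1+\xi^2)}{2\sqrt2\,\rho\,(1-\xi)}\right)^{1/2}\approx0.403 .$$
*Then $E_s(0)\sim C_0\sqrt s\,\rho^{-s}$ as $s\to\infty$. The approximants (3) with $S=\{1,\dots,s\}$ have the same asymptotic error.*

## 3 An Application to Semidefinite Matrices

Let $A$ be Hermitian positive semidefinite. Put $\mathbf y_0=\mathbf b$ and $\mathbf y_k=A(A-2\pi ikI)^{-1}\mathbf b$. Suppose that each $\mathbf y_k$ is replaced by a vector $\tilde{\mathbf y}_k$ at distance at most $\delta\|\mathbf b\|_2$ from it. The spectral theorem gives
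$$\Big\|\psi_1(A)\mathbf b-\sum_{|k|\le s}c_k\tilde{\mathbf y}_k\Big\|_2\le\big(\|f-r_c\|_\infty+\delta\|c\|_1\big)\|\mathbf b\|_2 .$$
This is sharp already for $1\times1$ matrices, which explains the definition of $E_s(\delta)$. All the $\mathbf y_k$ can be formed from the solutions of the $s$ systems with matrices $A^2+4\pi^2k^2I$, the same systems as in [7].

For the inverse problem of Section 1.1 with $A$ negative semidefinite, write $\mathbf p=\tau^{-1}\psi_1(-\tau A)(\mathbf h-\mathbf g)-A\mathbf h$. With exact solves, the optimal weights recover $\mathbf p$ to within $E_s(0)\|\mathbf h-\mathbf g\|_2/\tau$, independently of the mesh.

The weights need not be computed if one projects instead. Let the columns of $Q$ be an orthonormal basis of
$$\mathcal Q_s=\operatorname{span}\{\mathbf b,\ A\mathbf b,\ (A-2\pi ikI)^{-1}\mathbf b:\ 0<|k|\le s\},$$
and put $H=Q^*AQ$.

**Theorem 2.** *For every Hermitian semidefinite $A$, of either sign, and every unit vector $\mathbf b$, in exact arithmetic,*
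$$\|\psi_1(A)\mathbf b-Q\psi_1(H)Q^*\mathbf b\|_2\le2E_s(0).$$
*Moreover, the supremum of $\operatorname{dist}(\psi_1(A)\mathbf b,\mathcal Q_s)$ over all such pairs, of all dimensions, equals $E_s(0)$.*

*Proof.* The first part is the standard near-optimality argument [6, 11]. Let $W$ be the span of the function $x$ and all the $r_c$. If $\mathbf y=(A-zI)^{-1}\mathbf b$ lies in $\mathcal Q_s$ and $z$ is not real, then $(H-zI)Q^*\mathbf y=Q^*\mathbf b$. Hence $r(A/2\pi)\mathbf b=Qr(H/2\pi)Q^*\mathbf b$ for all $r\in W$.

The space $W$ is invariant under $x\mapsto-x$, and $\psi_1(z)=\psi_1(-z)-z$. So we may assume that $A$, and hence $H$, is positive semidefinite. The spectral theorem now gives both upper bounds.

For the lower bound, let $e_R$ be the distance from $f$ to $W$ in $C[0,R]$. As $R\to\infty$, a subsequence of best approximants converges in the finite-dimensional space $W$. The limit is bounded on $[0,\infty)$, so it is some $r_c$. Thus $e_R\to E_s(0)$.

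By the Hahn–Banach and Carathéodory theorems, there are finitely many $x_j\in[0,R]$ and numbers $\nu_j$ with $\sum|\nu_j|=1$ such that $\sum\nu_j(f-r)(x_j)=e_R$ for all $r\in W$. Take $A=2\pi\operatorname{diag}(x_j)$ and let $\mathbf b$ have entries $|\nu_j|^{1/2}$. The Cauchy–Schwarz inequality gives $\operatorname{dist}(\psi_1(A)\mathbf b,\mathcal Q_s)\ge e_R$. ∎

## 4 Bounds on the Size of the Weights

### 4.1 Exponentially accurate solves

For $0<\mu\le\mu_*$, Lemma 2 with the data (12) gives $|I(\kappa)|=e^{-\gamma(\mu)s+o(s)}$. By (11) and $\gamma(\mu)<\mu$, both sides of Lemma 1 with $\delta=e^{-\mu s}$ then have this size.

If $\mu<\mu_*$, then $\sigma_\mu<1$ on a set of positive measure, so $\gamma(\mu)<\gamma(\mu_*)=\log\rho$. If $\mu>\mu_*$, then $E_s(e^{-\mu s})$ lies between $E_s(0)$ and $E_s(e^{-\mu_*s})$. This proves the following.

**Theorem 3.** *For every fixed $\mu>0$,*
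$$\lim_{s\to\infty}\frac1s\log E_s(e^{-\mu s})=-\gamma(\mu),$$
*with $\gamma$ defined by (10). One has $\gamma(\mu)<\mu$, and $\gamma(\mu)=\log\rho$ if and only if $\mu\ge\mu_*$.*

**Corollary 1.** *If $\|f-r_c\|_\infty\le\rho^{-s+o(s)}$, then*
$$\liminf_{s\to\infty}\|c\|_1^{1/s}\ge e^{\mu_*}/\rho\approx2.277 .$$
*The approximants (3) with $S=\{1,\dots,s\}$ attain this growth rate.*

*Proof.* For $\mu<\mu_*$, Theorem 3 forces $e^{-\mu s}\|c\|_1\ge e^{-\gamma(\mu)s-o(s)}\ge\rho^{-s}$ for large $s$. Let $\mu\uparrow\mu_*$. The last assertion follows from Lemma 1 and (11). ∎

### 4.2 The cube-root law

Now let $\delta=e^{-M}$ with $M\to\infty$ and $M/s\to0$. Put
$$a=\frac{2M}{\pi^2},\qquad T=\frac2{\pi^2}\sqrt{\frac{M^3}s}=\frac{\pi a^{3/2}}{\sqrt{2s}},\qquad\Delta=\frac{a^2}s\log\frac sa+\log s .$$
Observe that $\Delta=o(T)+\log s$. We construct an explicit density whose potential is nearly $M$ on $[a,s]$.

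For $0<\alpha<a$ define
$$\omega_\alpha(\eta)=\frac1{2\sqrt{\eta(\eta-\alpha)(1-\eta/s)}}\quad\text{on }(\alpha,s),\qquad V_\alpha(y)=\int_\alpha^sG(y,\eta)\,\omega_\alpha(\eta)\,d\eta .$$
Since $\partial_yG=\sqrt{\eta/y}\,/(\eta-y)$, we have
$$V_\alpha'(y)=\frac{\sqrt s}{2\sqrt y}\ \mathrm{p.v.}\!\int_\alpha^s\frac{d\eta}{(\eta-y)\sqrt{(\eta-\alpha)(s-\eta)}} .$$
The integral vanishes for $\alpha<y<s$. It equals $\pi/\sqrt{(\alpha-y)(s-y)}$ for $y<\alpha$, and the negative of this expression for $y>s$. Put $z=\min(1,\sqrt{y/\alpha},\sqrt{s/y})$. Using $V_\alpha(0)=V_\alpha(\infty)=0$, we find
$$V_\alpha(y)=\pi\int_0^z\frac{dq}{\sqrt{(1-q^2)(1-\alpha q^2/s)}}=\pi\arcsin z+O(a/s).$$

Superpose these functions and truncate the result:
$$\tilde\sigma(\eta)=\int_0^a\omega_\alpha(\eta)\,d\alpha=\frac{1-\sqrt{(1-a/\eta)_+}}{\sqrt{1-\eta/s}},\qquad\sigma=\min(1,\tilde\sigma).$$
Then $\sigma=1$ on $(0,a]$. Since $\tilde\sigma\le\min(1,a/\eta)/\sqrt{1-\eta/s}$, we have $\int\sigma=O(a\log(s/a))$. The same bound shows that the excess $\tilde\sigma-\sigma$ is confined to two intervals.

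- On $(0,2a)$ it is $O(a/s)$. By (9) and scaling, this part has potential $O(a^2/s)$.
- On $(s-\lambda,s)$, with $\lambda=4a^2/s$, it is at most $\sqrt{\lambda/(s-\eta)}$. By (8), this part has potential $O(\lambda\log(s/\lambda))$.

Consequently, uniformly in $y>0$,
$$U^\sigma(iy)=M-P(y)+O(\Delta),\qquad P(y)=\pi\int_0^a\arccos\min\big(1,\sqrt{y/\alpha},\sqrt{s/y}\big)\,d\alpha .\tag{14}$$
The function $P$ is nonnegative and vanishes on $[a,s]$. From $\int_0^1\arccos\sqrt q\,dq=\pi/4$ we get
$$\int_0^aP(y)\,dy=\frac{\pi^2a^2}8,\qquad\int_s^\infty\frac{P(y)}{y^2}\,dy=\frac{\pi^2a}{4s}.$$

Let $Y$ be a half-integer nearest to $\sqrt{as/2}$. Consider $t=-Y\zeta$ with $\frac14\le|\zeta|\le2$ and $\operatorname{Re}\zeta\ge0$. Up to a factor $1+O(\sqrt{a/s})$, the quantity $|t-iy|^2$ equals $|t|^2$ for $|y|\le a$ and equals $y^2$ for $|y|\ge s$. Up to the same factor, the Poisson integral of $P(|y|)$ at $t$ is therefore
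$$\frac{\pi a^2}{4Y}\operatorname{Re}\frac1\zeta+\frac{\pi aY}{2s}\operatorname{Re}\zeta .$$
Both coefficients are $\frac T2(1+O(\sqrt{a/s}))$, and $T\sqrt{a/s}=O(\Delta)$. Hence
$$U^\sigma(-Y\zeta)=M-\frac T2\operatorname{Re}\Big(\zeta+\frac1\zeta\Big)+O(\Delta).\tag{15}$$

Let $S$ be the set (7) for $\sigma$. It contains every positive integer $k\le a$, and $|S|=o(Y)$. The arc $\mathcal C$ with vertices $iY$, $-Y+iY$, $-Y-iY$, $-iY$ is thus admissible.

Put $g(\zeta)=\frac12(\zeta+1/\zeta)$, so that $g(1)=g''(1)=1$ and $g'(1)=0$. On the horizontal sides of $\mathcal C$ we have $\operatorname{Re}g\le\frac34$. On the vertical side, $\operatorname{Re}g(1+i\tau)=\frac12\big(1+(1+\tau^2)^{-1}\big)$. Lemma 3, (14) and (15) give
$$D_0\le e^{-M+O(\Delta)},\qquad D_1\ge e^{-M-O(\Delta)},\qquad D\le e^{-M+T+O(\Delta)} .$$
The upper bound of Lemma 1 becomes
$$E_s(e^{-M})\le e^{-M+T+O(\Delta)}.\tag{16}$$

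If in addition $T/\log s\to\infty$, then $\Delta=o(T)$. By Lemma 3 and (15), Lemma 2 applies with $X=Y$ and this $g$. It gives $|I(\kappa)|=e^{-M+T+o(T)}$, so the lower bound of Lemma 1 matches (16). We summarize the outcome.

**Theorem 4.** *Let $s\to\infty$, and suppose that $M/s\to0$ and $M^3/(s\log^2s)\to\infty$. Then, with $\delta=e^{-M}$,*
$$\log\frac{E_s(\delta)}\delta\sim\frac2{\pi^2}\sqrt{\frac{M^3}s}.$$

To express this as a bound on the weights, let $K_s(\varepsilon)=\inf\{\|c\|_1:\|f-r_c\|_\infty\le\varepsilon\}$.

**Corollary 2.**

1. *Under the hypotheses of Theorem 4, $\log K_s(e^{-M})\sim2\pi^{-2}\sqrt{M^3/s}$.*
2. *There is $p_0$ such that, for each fixed $p\ge p_0$ and $s\to\infty$,*
$$\inf_{\|c\|_1\le s^p}\|f-r_c\|_\infty=\exp\big(-\Theta(s^{1/3}\log^{2/3}s)\big).$$

*Proof.* (1) The inequality $E_s(\varepsilon)\le\varepsilon(1+K_s(\varepsilon))$ gives the lower bound. For the upper bound, apply Theorem 4 with $M+2T$ in place of $M$. This changes $T$ by a factor $1+o(1)$. We obtain weights with error at most $e^{-M-T+o(T)}\le e^{-M}$ and with $\|c\|_1\le e^{T+o(T)}$.

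(2) For $M=s^{1/3}\log^{2/3}s$, both $T$ and $\Delta$ are $O(\log s)$. So (16) provides weights of size $s^{O(1)}$ with error $e^{-M}s^{O(1)}$.

Conversely, suppose that weights with $\|c\|_1\le s^p$ give errors $\varepsilon_s$ such that $\log(1/\varepsilon_s)/(s^{1/3}\log^{2/3}s)\to\infty$ along a subsequence. Apply (1) along it with $M=\min(\log(1/\varepsilon_s),\sqrt s)$. This yields $\log\|c\|_1/\log s\to\infty$, a contradiction. ∎

For example, the root-exponential accuracy $e^{-\sqrt s}$ already requires weights of total size $\exp\big((2\pi^{-2}+o(1))s^{1/4}\big)$.

## 5 Conclusion and Future Work

For Hermitian semidefinite matrices, the dependence on $\|A\|$ in the approximations of [7] comes from their weights. With other weights, the same solves gain a factor of about $4.837$ per pair of poles, asymptotically and uniformly in $A$, and no use of the associated Krylov space does better in the worst case. A fixed weighted sum reaches this rate only with exponentially large weights. With weights of polynomial size, the best exponent is of order $s^{1/3}\log^{2/3}s$.

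Our rates are asymptotic, and we have not quantified the $o(1)$ terms. The barrier concerns weights chosen independently of $A$, so it does not decide how the rational Arnoldi method behaves with inexact solves. That question, a closed form for $\gamma(\mu)$ when $\mu<\mu_*$, and the extension to sectorial matrices are left for future work.
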